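# Fixed-Size Transformers with Gaussian Noise and Logarithmic Attention Scaling Cannot Recognize Arbitrary Regular Languages with a Polynomial Chain of Thought

Claude

*Autonomous unpublished manuscript*

We study softmax transformers of fixed size and bounded state in which gaussian or similar noise is added once to every layer at every position. Attention logits are scaled by the logarithm of the context length, or by a higher power of it. We prove a dichotomy for the regular languages that have a neutral letter. If membership depends only on the counts of the frequent letters modulo a constant and on the order of the rare letters, then a quasi-polynomial chain of thought suffices, and a polynomial one if the power exceeds 1. Every other such language requires a chain of length $\exp(n^{\Omega(1)})$, however weak the noise. So does testing whether a binary word contains 11. The lower bounds permit arbitrary weights and bounded position encodings. The constructions use one layer and exact position encodings adapted to the language and the noise.

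## 1 Introduction

Maass and Sontag (1999) asked which regular languages an analog neural net can still recognize when its units are noisy. For recurrent nets with bounded states and gaussian noise they gave a complete answer: the definite languages, in which membership is decided by the last few symbols. All memory of such a net passes through one noisy state, and the noise eventually erases it.

A transformer with a chain of thought escapes this argument. It keeps an exact copy of its input, can consult that copy as often as it likes, and has a memory that grows at every step. One might therefore expect it to average the noise away at moderate cost. We show that with logarithmic attention scaling this fails for some of the simplest regular languages. We also identify exactly the regular languages with a neutral letter for which it succeeds.

The result is stated in theorem 1. Its negative part is proved in section 2 and its positive part in section 3. We first specify the model.

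All noise variables are independent, with a common density $\phi$ on $\mathbb R$. We assume that $\phi$ is even, continuous, positive, and nonincreasing on $[0,\infty)$, and that for some constant $J$,

$$\int \frac{\phi(v-a)^2}{\phi(v)}\,dv\le e^{Ja^2}\qquad\text{for all }a\in\mathbb R. \tag{1.1}$$

Every centered gaussian density qualifies. Condition 1.1 also holds whenever $\log\phi$ is Lipschitz, as for the logistic, Laplace, and Cauchy densities.

A *noisy transformer* $M$ has a width $d$, a depth $D$, and a nondecreasing *attention scale* $\beta:\mathbb N\to[0,\infty)$. It operates on a sequence $z_1,z_2,\ldots$. The first $n\ge1$ symbols are the input, from a finite alphabet $U$. The later symbols are the chain of thought, from a finite alphabet $Z$. Put $\Omega=[-1,1]^d$. The state of layer 0 at position $t$ is $x_t^0=e(z_t,t)\in\Omega$. The embedding $e$ is arbitrary and includes the position encoding.

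Each layer $\ell=1,\ldots,D$ has finitely many heads. A head is given by bounded measurable maps $q,k:\Omega\times\mathbb N\to\mathbb R^d$. Writing $x_j$ for $x_j^{\ell-1}$, its output at position $t$ is

$$a_t=\frac{\sum_j \exp\big(\beta(t)\,q(x_t,t)\cdot k(x_j,j)\big)\,x_j}{\sum_j \exp\big(\beta(t)\,q(x_t,t)\cdot k(x_j,j)\big)}. \tag{1.2}$$

For a *global* head the sums run over all $j\le t$. For a *local* head they run over a window of constant length that ends at $t$. Let $\kappa\ge1$ bound these lengths. The layer computes

$$y_t^\ell=f_\ell(x_t^{\ell-1},a_t^1,a_t^2,\ldots)+V_t^\ell,\qquad x_t^\ell=\sigma_\ell(y_t^\ell). \tag{1.3}$$

Here $a_t^1,a_t^2,\ldots$ are the outputs of its heads, $f_\ell$ is Lipschitz, $V_t^\ell$ is a vector of $d$ noise variables, and $\sigma_\ell:\mathbb R^d\to\Omega$ is measurable. Thus $\sigma_\ell$ may contain thresholds, normalization, or a whole feedforward block. For $t\ge n$, the next symbol $z_{t+1}$ is a measurable function of $x_t^D$.

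Three features of this model matter. The embedding is exact, like the input in the model of Maass and Sontag. Everything a layer passes on is subject to noise, including the residual stream. Each state is computed once and then stored, as in a key-value cache.

Fix $F\subseteq Z$ and a function $T$ with $T(n)>n$. The net accepts an input of length $n$ if $z_{T(n)}\in F$. It *recognizes $L$ in time $T$ with reliability $\varepsilon>0$* if, on every nonempty input, its answer is correct with probability at least $\frac12+\varepsilon$.

A *blank*, or neutral letter, of $L$ is a letter whose insertion or deletion never affects membership. Any language acquires one if we allow its words to be padded freely with a new symbol. We say that $L$ *belongs to ZG* if, for some $K$, membership of $w$ in $L$ is determined by

- the set of letters that occur at least $K$ times in $w$, with their numbers of occurrences modulo $K$, and
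- the word that remains when these letters are deleted from $w$.

This is a known variety of regular languages (Auinger, 2000; Amarilli & Paperman, 2023). Its syntactic monoids are those in which group elements are central, so it is decidable whether a given regular language belongs to it.

**Theorem 1.** *Assume that $\log t\le\beta(t)\le(\log t)^a$ for some $a\ge1$ and all large $t$. Let $L$ be a regular language with a blank, and let $\vartheta>0$ and $0<\varepsilon<\frac12$.*

1. *If $L$ belongs to ZG, then a noisy transformer recognizes $L$ with reliability $\varepsilon$ in time $n^{O((\log n)^\vartheta)}$. Polynomial time suffices if $\beta(t)\ge(\log t)^{1+\vartheta}$ for all large $t$.*
2. *If $L$ does not belong to ZG, then every noisy transformer that recognizes $L$ has $T(n)\ge\exp(n^c)$ for all large $n$, where $c>0$ depends on the net. Some noisy transformer recognizes $L$ with reliability $\varepsilon$ in time $\exp(O(n^\vartheta))$.*

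For example, parity falls under the first case, while "the first nonblank letter is 0" falls under the second. The noise is responsible for the latter fact. Without noise, and with $\beta(t)=\log t$, one layer can mark every 0 that has no 1 before it, and a second layer can detect a mark, with no chain of thought at all.

The range of scales in theorem 1 lies between two simpler regimes. If $\beta(t)=o(\log t)$, no nontrivial language with a blank is recognized in any amount of time (theorem 3). If $\beta(t)\ge t^{\Omega(1)}$, all regular languages are recognized in polynomial time (theorem 4).

Definite languages were first connected with noise by Rabin (1963), for probabilistic automata. Noiseless transformers with hard attention are Turing complete (Pérez, Barceló, & Marinkovic, 2021) and recognize every regular language with a linear chain of thought (Merrill & Sabharwal, 2024). Amiri, Huang, Rofin, and Hahn (2025) proved linear lower bounds for hard attention. Chiang and Cholak (2022) proposed logarithmic scaling to keep softmax attention from dispersing. Jiang, Hahn, Zetzsche, and Lin (2025) proved Turing completeness with this scaling and a relative position bias, and Brösamle and Eckstein (2026) treated deterministic rounding. Zlokapa et al. (2022) constructed nets that tolerate gaussian noise but grow with the computation.

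Without scaling, a single input symbol has vanishing influence (Hahn, 2020; Pasten et al., 2025; Qiao, Yu, Qiu, & Gao, 2026). Theorem 3 is a noisy version of that phenomenon. Such arguments cannot give theorem 1, since in its regime parity is recognizable. Bounds on memory or on prefix-suffix communication cannot give it either, since a regular language needs only a constant amount of both. We know of no earlier superpolynomial lower bound on the chain of thought for a regular language under logarithmic scaling.

## 2 A Constraint on Language Recognition with Attention

The following result applies to every language and every scale. It says that, on a suitable interval of the input, a fast noisy transformer can evaluate only a function of a short sum with one term per symbol.

**Theorem 2.** *Assume that a noisy transformer of width $d$ recognizes $L$ in time $T$. There is a constant $C$ such that the following holds for all large $n$. Put*

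$$m=\lfloor n^{1/44}\rfloor,\qquad b=\beta(T(n))+\log T(n),\qquad s=Cb^{d+1},$$

*and suppose that $s\le m$. Then for every $w\in U^n$ there are an interval $I$ of $m$ positions, an abelian group $G$ of order at most $2^s$, and maps $\psi_i:U\to G$ for $i\in I$ with this property: for words $v\in U^n$ that agree with $w$ outside $I$, membership in $L$ is determined by $\sum_{i\in I}\psi_i(v_i)$.*

**Corollary 1.** *Let $L$ be either a regular language with a blank that does not belong to ZG, or the set of binary words that contain 11. If a noisy transformer of width $d$ recognizes $L$ in time $T$, then for some $c>0$ and all large $n$,*

$$\beta(T(n))+\log T(n)\ge c\,n^{1/(44(d+1))}.$$

**Remark.** The proofs in this section compare the distributions of entire chains of thought. They therefore apply to any acceptance rule based on $z_{n+1},\ldots,z_{T(n)}$, such as one that waits for a halting symbol.

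Throughout the section, constants may depend on the net, the noise, and the language, but not on $n$ or the input.

### 2.1 Three General Facts

We write $\mathrm{TV}$ for total variation distance, normalized to lie in $[0,1]$. By condition 1.1 and Jensen's inequality, the relative entropy between the shifted noise vectors $V+a$ and $V+a'$ is at most $J|a-a'|^2$. Pinsker's inequality then gives

$$\mathrm{TV}(V+a,V+a')=O(|a-a'|). \tag{2.1}$$

Let $y_t=(y_t^1,\ldots,y_t^D)$. The left inequality below is Doeblin's condition, on which the proof of Maass and Sontag rests. We also need a bound in the other direction.

**Lemma 1.** *There are a probability density $\rho$ on $\mathbb R^{Dd}$ and constants $0<c_0<1$ and $C_0$ such that, for every measurable $h$ with values in $[0,1]$,*

$$c_0\int h\rho\ \le\ \mathrm E[h(y_t)\mid y_1,\ldots,y_{t-1}]\ \le\ C_0\Big(\int h\rho\Big)^{1/2}.$$

*This remains true if the head outputs are replaced by any $\Omega$-valued functions of states already computed.*

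**Proof.** Let $R>0$ bound all coordinates of all $f_\ell$. The conditional density of $y_t$ at a point $u$ is a product of factors $\phi(u_i-\mu_i)$, where $\mu_i\in[-R,R]$ may depend on earlier coordinates. It therefore lies between $\prod_i\phi(|u_i|+R)$ and

$$\bar\rho(u)=\prod_i\phi\big(\max(|u_i|-R,0)\big).$$

Write the first product as $c_0\rho(u)$. Condition 1.1 with $a=\pm2R$ shows that $\int\bar\rho^2/\rho$ is finite. The right inequality follows from the Cauchy–Schwarz inequality and $h^2\le h$. ∎

The next lemma is the familiar polynomial approximation of softmax attention (see Alman & Song, 2023). From now on we abbreviate $T(n)$ to $T$.

**Lemma 2.** *For each global head there are an abelian group of order $2^{O(b^{d+1})}$ and a map $\psi$ from $\Omega\times\mathbb N$ into it such that, for $t\le T$, the output $a_t$ can be computed to within $O(T^{-2})$ from $x_t$, $t$, and $\sum_{j\le t}\psi(x_j,j)$.*

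**Proof.** Rescale the keys to lie in $[-1,1]^d$. The logits then have the form $\lambda\cdot k_j$, where $\lambda$ is determined by $x_t$ and $t$, and $\|\lambda\|_1\le C_1b$. The denominator in equation 1.2 is at least $te^{-C_1b}$. So it suffices to approximate each vector $e^{\lambda\cdot k_j}(x_j,1)$ to within $e^{-(C_1+2)b}$.

A Taylor polynomial of degree $O(b)$ achieves half of this error. As a polynomial in $k_j$ it has $O(b^d)$ monomials, and the absolute values of its coefficients sum to at most $e^{C_1b}$. Multiply each monomial by each coordinate of $(x_j,1)$, and round to an integer multiple of $e^{-C_2b}$, with $C_2$ large. Let $\psi(x_j,j)$ list the resulting integers. A sum of at most $T$ such lists is determined by its residue modulo an integer of size $2^{O(b)}$. ∎

The third fact relates entropy growth to approximate translation invariance, an idea from the theory of random walks on groups (Kaimanovich & Vershik, 1983). Entropy $H$ is measured in nats.

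**Lemma 3.** *Let $S,X,X'$ be independent random elements of a finite abelian group, with $X'$ distributed like $X$. Put $\|g\|=\mathrm{TV}(S,S+g)$. Then $\|g+g'\|\le\|g\|+\|g'\|$, and*

$$\mathrm E\|X-X'\|\le\sqrt{2\big(H(S+X)-H(S)\big)}.$$

**Proof.** The first claim follows from the triangle inequality and the translation invariance of $\mathrm{TV}$. The difference $\Delta=H(S+X)-H(S)$ is the mutual information between $X$ and $S+X$. It equals the average, over values $x$ of $X$, of the relative entropy of $S+x$ with respect to $S+X$. By the inequalities of Pinsker and Jensen, the average of $\mathrm{TV}(S+x,S+X)$ is at most $\sqrt{\Delta/2}$. The triangle inequality finishes the proof. ∎

### 2.2 Proof of Theorem 2

By lemma 2, global heads see the past only through a few sums. The sums read by layer 1 are additive in the input. Those read by higher layers are not, but they contain noise from many earlier positions. We will find an interval whose contribution to them is hidden by that noise.

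*Step 1: Passing to sums.* Let $\tilde M$ be the net in which every global head is replaced by its approximation from lemma 2, clipped to $\Omega$. Couple $M$ and $\tilde M$ one layer and position at a time. By equation 2.1, their runs up to time $T$ are equal except with probability $O(1/T)$.

Collect the sums of the global heads of layer 1 into $\Sigma_t^0$, and those of all higher layers into $\Sigma_t$. They have the form

$$\Sigma_t^0=\sum_{j\le t}\psi_j(z_j),\qquad \Sigma_t=\sum_{j\le t}\xi_j(y_j).$$

For $C$ large, each lies in a group of order at most $2^s$. These maps $\psi_j$ are the ones required by the theorem. For $t<n$, the run of $\tilde M$ after position $t$ is determined by the later noise, the input symbols after position $t-\kappa$, and the *summary*

$$\big(\Sigma_t^0,\ \Sigma_t,\ y_{t-\kappa+1},\ldots,y_t\big). \tag{2.2}$$

*Step 2: A stretch that attracts little attention.* Scale the keys as in lemma 2. For every global head of a layer $\ell\ge2$ and every $\lambda\in\mathbb Z^d$ with $\|\lambda\|_\infty\le C_1b+1$, put

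$$N_t(\lambda)=\sum_{j\le t}e^{\lambda\cdot k_j}.$$

Let $\Psi_t$ be the sum of $\log N_t(\lambda)$ over these heads and vectors. It is nondecreasing in $t$. It has $O(b^d)$ terms, each of absolute value $O(b)$, so $\Psi_n-\Psi_1\le s$ for $C$ large.

Put $\Lambda=2m^7$, and run $\tilde M$ on $w$. At least $n/(2\Lambda)$ of the stretches $(p,p+\Lambda]$ with $p=\Lambda,2\Lambda,\ldots$ end before $n$. Fix one with

$$\mathrm E[\Psi_{p+\Lambda}-\Psi_p]\le 2s\Lambda/n.$$

For $t$ in this stretch, call a key $k_t$ of one of these heads *dominant* if $e^{\lambda\cdot k_t}>\Lambda^{-3}N_p(\lambda)$ for one of our vectors $\lambda$. Let $B_t$ be the set of values of $y_t$ that produce a dominant key. It is determined by $y_1,\ldots,y_p$.

A dominant key forces $\Psi_{p+\Lambda}-\Psi_p\ge\Lambda^{-3}/2$. The left inequality of lemma 1 therefore gives

$$\mathrm E\int_{B_t}\rho=O(s\Lambda^4/n).$$

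Now take any input that agrees with $w$ up to position $p$. By the right inequality of lemma 1 and Jensen's inequality, the probability of a dominant key anywhere in the stretch is

$$O\big(\Lambda\,(s\Lambda^4/n)^{1/2}\big)=O(m^{-1/2}). \tag{2.3}$$

Rounding the actual vector $\lambda$ of a query to $\mathbb Z^d$ changes each logit by at most $d/2$. Hence, as long as no dominant key has appeared, each global head above layer 1 gives the stretch a total attention weight of $O(\Lambda^{-2})$.

*Step 3: A window that adds little entropy.* Divide the stretch into consecutive windows $W_1,\ldots,W_{m^6}$ of length $2m$. Give each position an independent coin that succeeds with probability $c_0$. Let $A_r$ be the set of $t>p$ such that the positions $t,\ldots,t+\kappa$ all precede $W_r$ and all have successful coins.

For a fixed set $A$ of positions, put $S_A=\sum_{t\in A}\xi_t(Y_t)$, where the $Y_t$ are independent with density $\rho$. Put $H(A)=H(S_A)$. Then $0\le H(A)\le s$. Moreover, $H(A)$ is monotone in $A$, because adding an independent summand cannot lower entropy. By telescoping, some $r\le m^6-2$ satisfies

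$$\mathrm E[H(A_{r+2})-H(A_r)]\le \frac{2s}{m^6-2}=O(m^{-5}).$$

Write $W=W_r$ and $A=A_r$. If $t\in W$, the coins at $t,\ldots,t+\kappa$ all succeed with probability $c_0^{\kappa+1}$, independently of $A$. In that event $A_{r+2}\supseteq A\cup\{t\}$. Consequently,

$$\mathrm E[H(A\cup\{t\})-H(A)]=O(m^{-5})\qquad\text{for every }t\in W. \tag{2.4}$$

Let $I$ be the first half of $W$, and let $\tau<n$ be the last position of $W$. From here on, the input $v$ is any word that agrees with $w$ outside $I$.

*Step 4: Hiding the window.* Let $M'$ differ from $\tilde M$ in one respect: at positions $t\in(p,\tau]$, the global heads above layer 1 attend only to positions $j\le p$. Until a dominant key appears, this changes their outputs by $O(\Lambda^{-2})$. By equations 2.1 and 2.3, the two nets can be coupled with failure probability $O(\Lambda^{-1}+m^{-1/2})$.

In $M'$, for $t\in(p,\tau]$, the conditional law of $y_t$ depends only on the input, on $y_1,\ldots,y_p$, and on the preceding $\kappa$ vectors. Between $p$ and $W$ we may therefore generate the run as follows. If the coin at $t$ succeeds, draw $y_t$ from $\rho$. Otherwise subtract $c_0\rho$ from the conditional density, normalize, and draw $y_t$ from the result. Lemma 1 makes this possible. Inside $W$ we use equation 1.3 with fresh noise.

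For $t\in A$, the next $\kappa$ vectors are drawn from $\rho$. So $y_t$ is not used in generating any other vector up to time $\tau$. Given the coins and all the other vectors up to time $\tau$, the $y_t$ with $t\in A$ are thus independent with density $\rho$.

Draw further independent vectors $y_t'$ from $\rho$ for $t\in W$. Form a *modified summary* at time $\tau$ by replacing, inside $\Sigma_\tau$ only, each term $\xi_t(y_t)$ with $t\in W$ by $\xi_t(y_t')$. Condition on all the variables just generated except $(y_t)_{t\in A}$. The two versions of $\Sigma_\tau$ are then translates of $S_A$, and the other components of the summary are fixed. Writing $\|g\|_A=\mathrm{TV}(S_A,S_A+g)$, we conclude that the laws of the two summaries are at distance at most

$$\sum_{t\in W}\mathrm E\,\|\xi_t(y_t)-\xi_t(y_t')\|_A. \tag{2.5}$$

To bound one term, condition on the coins before $W$, and apply the right inequality of lemma 1 to the function that sends $y$ to the average of $\|\xi_t(y)-\xi_t(y_t')\|_A$ over $y_t'$. By lemma 3, the result is

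$$O\big((H(A\cup\{t\})-H(A))^{1/4}\big).$$

By equation 2.4 and Jensen's inequality, the sum 2.5 is $O(m\cdot m^{-5/4})=O(m^{-1/4})$.

*Step 5: Comparing two inputs.* Suppose that $v$ and $v'$ agree with $w$ outside $I$ and give the same sum over $I$. Generate both runs of $M'$ from the same randomness. They coincide before $W$, so their modified sums $\Sigma_\tau$ coincide. Their sums $\Sigma_t^0$ coincide at all positions after $I$.

By induction on $\ell$, their vectors $y_t^\ell$ coincide at every $t\le\tau$ that lies at least $\ell\kappa$ positions beyond $I$. Indeed, global heads there read only $\Sigma_t^0$ or positions up to $p$, and local heads read only states that already coincide. Since $m\ge(D+1)\kappa$ for large $n$, the two modified summaries are identical.

After time $\tau$, the net $M'$ continues from its summary exactly as $\tilde M$ does. Adding the errors of steps 1 and 4, we find that the chains of thought of $M$ on $v$ and $v'$ are at total variation distance $O(m^{-1/4})$. For large $n$ this is less than $2\varepsilon$, so $v\in L$ if and only if $v'\in L$. ∎

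### 2.3 Proof of Corollary 1

Let $\mathcal M$ be the syntactic monoid of a regular language $L$. Choose $\omega\ge1$ such that $x^\omega$ is idempotent for all $x\in\mathcal M$. We identify words with their images in $\mathcal M$. The next lemma is known (see Amarilli & Paperman, 2023), and we include a short proof.

**Lemma 4.** *If $x^{\omega+1}y=yx^{\omega+1}$ for all $x,y\in\mathcal M$, then $L$ belongs to ZG.*

**Proof.** The identity makes every idempotent central. By Ramsey's theorem there is a multiple $K$ of $\omega$ such that any sequence of $K$ elements of $\mathcal M$ has a nonempty consecutive subproduct that is idempotent.

If a letter $u$ occurs at least $K$ times in $w$, then $w$ has an idempotent factor $z=z'uz''$. In the finite monoid $z\mathcal M$, whose identity is $z$, the equation $(zz')(zu)(zz'')=z$ shows that $zu$ is invertible. Hence $zu^\omega=(zu)^\omega=z$, and so $w=wu^\omega$.

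Since $u^\omega$ is a central idempotent, we may replace every occurrence of every such letter $u$ by the central element $u^{\omega+1}$. Moving these elements to the end leaves the word of rare letters, followed by powers of the $u^{\omega+1}$. These powers depend only on the counts modulo $\omega$. ∎

For corollary 1 it suffices to show $s=\Omega(m)$. We may thus assume $s\le m$ and apply theorem 2.

Let $L$ be the set of words that contain 11, and take $w=0^n$. Fill $I$ with $h=\lfloor m/3\rfloor$ triples $u_iu_i'0$, followed by zeros. If $s<h$, two different choices of $(u_1,\ldots,u_h)$ contribute the same sum. Set $u_i'=1$ at one index where they differ, and $u_i'=0$ elsewhere. The two resulting words have the same sum, but exactly one contains 11. Hence $s\ge h$.

Now let $L$ be regular with a blank, and let $w$ consist of blanks. Every element of $\mathcal M$ is represented by a word of length exactly $|\mathcal M|$. In $I$, mark off consecutive slots of this length, numbered $0,\ldots,2h$, with $h=\Omega(m)$. We show that $2^h>(h+1)2^s$ implies the identity of lemma 4. For $L$ outside ZG this gives $s=\Omega(m)$.

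Fix $x,y\in\mathcal M$. For each subset of the $h$ odd slots, write $x$ in these slots and blanks elsewhere. Two different subsets of equal size give the same sum. By additivity we may erase their common slots, so assume that they are disjoint, of size $k\ge1$. The sums also remain equal if we write the same words into the even slots of both.

Write $y$ immediately after the first odd slot used by either subset, and write arbitrary elements of $\mathcal M$ in slots 0 and $2h$. The two words have the same membership in every such context. The same holds with $y$ immediately before the last odd slot used. Therefore, in $\mathcal M$,

$$xyx^{k-1}=yx^k,\qquad x^{k-1}yx=x^ky.$$

The first equation gives $xyx^\omega=yx^{\omega+1}$, and by induction $x^jyx^\omega=yx^{\omega+j}$. In particular $x^\omega yx^\omega=yx^\omega$. Symmetrically, the second gives $x^\omega yx^\omega=x^\omega y$. Hence

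$$x^{\omega+1}y=xyx^\omega=yx^{\omega+1}.$$

This completes the proof of corollary 1. ∎

### 2.4 Sublogarithmic Scales

The lower bound on $\beta$ in theorem 1 cannot be dropped.

**Theorem 3.** *Assume that $\beta(t)=o(\log t)$. If a noisy transformer recognizes $L$, in any time, then for some $r$ membership in $L$ depends only on the length of a word and its last $r$ symbols. If $L$ has a blank, then $L=\emptyset$ or $L=U^*$.*

**Proof.** Take integers $0=m_0<m_1<\cdots<m_D$ with $m_\ell\ge m_{\ell-1}+\kappa$, and put $r=m_D+1$. Consider two inputs that differ only at one position $i\le n-r$. Call a pair $(t,\ell)$ *exposed* if $i\le t\le i+m_\ell$. Fix the same noise at the exposed pairs in both runs. Each run is then determined by its vectors $y_t^\ell$ at the other pairs, listed in order of computation.

Suppose that the two lists agree before an unexposed pair $(t,\ell)$. If $t<i$, the arguments of $f_\ell$ agree. Otherwise $t>i+m_\ell$. The symbols generated so far agree, since $i+m_D<n$. The states of layer $\ell-1$ differ at no more than $m_{\ell-1}+1$ positions, all outside the local windows at $t$. A global head gives each position weight at most $e^{O(\beta(t))}/t=O(t^{-3/4})$. So the two values of $f_\ell$ differ by $O((m_{\ell-1}+1)t^{-3/4})$.

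By the chain rule, the relative entropy between the laws of the two lists is

$$O\Big(\sum_{\ell=1}^D(m_{\ell-1}+1)^2\sum_{t>m_\ell}t^{-3/2}\Big),$$

uniformly in $i$, $n$, and $T$. If the $m_\ell$ grow fast enough, Pinsker's inequality puts the two chains of thought at distance less than $2\varepsilon$. The two inputs then have the same membership.

Changing symbols one at a time proves the first claim. For the second, pad any two words to the same length so that both end in $r$ blanks. ∎

## 3 Construction of Noise-Robust Transformers

Let $\beta^{-1}(y)$ denote the least $t$ with $\beta(t)\ge y$.

**Theorem 4.** *Assume that $\beta(t)\ge\log t$ for all large $t$. Let $\vartheta>0$ and $0<\varepsilon<\frac12$. In each of the following cases, a noisy transformer recognizes $L$ with reliability $\varepsilon$ in a time that satisfies the stated bound for all large $n$.*

1. *$L$ belongs to ZG, and $T(n)\le\beta^{-1}(\lceil\log_2n\rceil^{1+\vartheta})+n^{O(1)}$.*
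2. *$L$ has boolean circuits of polynomial size, and $T(n)\le\beta^{-1}(n^\vartheta)+n^{O(1)}$.*

*The net has one layer, an affine map $f_1$, and linear queries and keys. Its thought alphabet $\{-1,+1\}$ is disjoint from $U$. Its embedding depends on $L$, $\beta$, $\phi$, $\vartheta$, and $\varepsilon$.*

We represent values by bundles of noisy bits and restore them repeatedly, following von Neumann (1956). We store a circuit in the position encoding, as do Li, Liu, Zhou, and Ma (2024). The additional difficulty in case 1 is that exact counts must be extracted from noisy averages using only polylogarithmically many addresses.

Put $\Phi(v)=\mathrm E\,\mathrm{sign}(\lambda v+V)$, where $V$ has density $\phi$. This function is odd, increasing, Lipschitz, and concave on $[0,\infty)$. Choose the gain $\lambda$ so that $\Phi(\frac14)\ge\max(0.9,\frac12+\varepsilon)$. By concavity, $\Phi(v)\ge3.6v$ on $[0,\frac14]$, and $\Phi$ has slope at most $0.4$ on $[\frac12,\infty)$. It has a fixed point $\mu\in[0.9,1)$.

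Fix finitely many *features* $g:U\times\mathbb N\to[0,1]$. A *probe* of the input $w$ is either a mean $\frac1n\sum_jg(w_j,j)$ or a single value $g(w_i,i)$ with $i\le n$.

A *program* is a sequence of blocks, and a block is a sequence of instructions. Each instruction emits one symbol $\pm1$. The *value* of a block is the mean of its symbols. An instruction is meant to emit

$$\mathrm{sign}\big(\lambda(v_1-v_2-v_3+\mu P+\theta)+V\big). \tag{3.1}$$

Here each $v_i$ is 0 or the value of an earlier block, $P$ is 0 or a probe, and $\theta\in[-1,1]$ is a constant. We call $v_1-v_2-v_3+\mu P+\theta$ the *argument* of the instruction. The *ideal value* of a block is the mean of $\Phi$ over the arguments of its instructions.

For a *precision* $k\ge2$, put $\delta=2^{-k}$ and $\eta=2^{-4k}$. Blocks are either *long*, with $2^{12k}$ instructions, or *short*, with $2^{3k}+1$. A run is *accurate* if every long block is within $\eta$ of its ideal value and every short block is within $\delta$ of its ideal value.

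**Lemma 5.** *Fix the features and positive integers $\nu$ and $C_1$. There is a constant $C_2$ with the following property. Assign disjoint intervals of positions to a sequence of programs. Then a single net of the form in theorem 4 runs any one of them, of precision $k$, accurately with probability at least $1-2B\exp(-2^k/8)$, provided that:*

- *up to its end there are at most $B$ blocks, and at most $2^{C_1k}$ positions that belong to the input or to programs;*
- *$n\le B$ if it probes single positions;*
- *it starts after a position $\tau>n$ with $\tau\ge2^{C_2k}$ and $\beta(\tau)\ge C_2kB^{2/\nu}$.*

**Proof.** Enumerate the dyadic points $p_1,p_2,\ldots$ of $[0,1]^\nu$, coarser grids first. The first $B$ of them are at mutual distance at least $\frac12B^{-1/\nu}$. Give input position $i$ the label $p_i$. Number the blocks consecutively across all programs, and give the positions of block $i$ the label $p_i$.

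Let $\iota$ indicate that a position holds an input letter, and let $\pi$ indicate that it holds a thought symbol and lies in a program. For a position with label $p$, the scores

$$3\iota,\qquad 3(1-\iota),\qquad \iota(3-|p-p_i|^2),\qquad \pi(3-|p-p_i|^2)$$

are linear functions, with bounded coefficients, of the key $(1,\iota,\iota p,\iota|p|^2,\pi,\pi p,\pi|p|^2)$. They equal 3 on the whole input, on all thought symbols, on input position $i$, and on block $i$, respectively. At a position $t\ge\tau$ up to the end of the program, the attention weight outside the chosen target is at most

$$te^{-3\beta(t)}+2^{C_1k}\exp\big(-\tfrac14\beta(t)B^{-2/\nu}\big)\le2^{-2C_2k}+2^{C_1k}e^{-C_2k/4}. \tag{3.2}$$

The embedding of position $t$ holds the following data, scaled into $[-1,1]$:

- its key;
- its thought symbol, or 0 for an input letter;
- its features, or zeros for a thought symbol;
- the queries and the constant $\theta$ for the instruction assigned to position $t+1$, if there is one.

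Three heads read $v_1,v_2,v_3$ from the symbol coordinate. They obtain 0 by aiming at the input. One further head for each feature reads a probe, or obtains 0 by aiming at the thought symbols. One neuron forms the affine expression in equation 3.1, and its sign is the next symbol.

For large $C_2$, equation 3.2 shows that the conditional mean of each emitted symbol, given the past, is within $\eta/2$ of $\Phi$ at its argument. By the Azuma–Hoeffding inequality, each block misses its tolerance with probability at most $2\exp(-2^k/8)$. ∎

Say that a block *holds* the bit $u\in\{-1,+1\}$ if its value is within $2\eta$ of $\mu u$.

**Lemma 6.** *In an accurate run, a NAND gate on held bits can be evaluated with $O(k)$ blocks. A probe $P$ can be converted, with $O(k^2)$ blocks, into held bits $u_1,\ldots,u_k$ such that $|P-\sum_i2^{-i}u_i|\le2\delta$.*

**Proof.** We first show how to *restore* a value $v$ with $|v|\ge\eta$. Use a sequence of long blocks, each with the preceding value as its argument. While the absolute value is at most $\frac14$, it at least doubles and the sign is kept. After that it is at least $\frac12$, and a distance $\Delta$ from $\mu$ becomes at most $0.4\Delta+\eta$. After $O(k)$ blocks, the bit $\mathrm{sign}(v)$ is held.

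For NAND, use a long block with argument $\mu-v_2-v_3$, and restore its value.

For the conversion we use successive approximation. Suppose that $u_1,\ldots,u_j$ are held, and put $r_j=P-\sum_{i\le j}2^{-i}u_i$. Form a long block in which, for each $i\le j$, a fraction $2^{-i}$ of the instructions take as argument the value that holds $u_i$. The remaining instructions have argument 0. Since $\Phi(\mu)=\mu$, the value $v$ of this block is within $2\eta$ of $\mu\sum_{i\le j}2^{-i}u_i$.

Next form a short block with argument $\mu P-v$. This argument is within $2\eta$ of $\mu r_j$. If $|r_j|\ge\delta$, the ideal value has the sign of $r_j$ and absolute value greater than $2\delta$, so the actual value has that sign too.

A near tie does no harm. The short block has odd length, so its absolute value is always at least $1/(2^{3k}+1)\ge\eta$. Restoring it therefore always yields a held bit $u_{j+1}$.

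Thus $u_{j+1}=\mathrm{sign}(r_j)$ whenever $|r_j|\ge\delta$. Induction gives $|r_j|\le2^{-j}+\delta$, and $j=k$ gives the claim. ∎

**Proof of Theorem 4.** In case 1, let $K$ be as in the definition of ZG. As features of the letter $w_j$ at position $j$, take the indicator of $j=1$ and the functions

$$\mathbf 1[w_j=u]\,j^{-h}\qquad(u\in U,\ 0\le h\le K).$$

For each large integer $r$ we build one program for all lengths $n\le2^r$. It has precision $k=2(K^2+1)r+3$ and begins by converting the mean of every feature into bits.

These bits determine $n$ and all letter counts. If $u$ occurs fewer than $K$ times, its means are rational numbers with denominators at most $2^{(K^2+1)r}$, and continued fractions recover them exactly. They give the power sums of the numbers $1/j$ with $w_j=u$. Newton's identities then give a polynomial whose rational roots identify the positions of $u$.

All of this takes time polynomial in $r$. So a circuit of size $r^{O(1)}$ decides membership from the converted bits. By lemma 6, the program has $r^{O(1)}$ blocks and $2^{O(r)}$ instructions. The same bounds hold for all programs up to the $r$th together.

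Choose $\nu$ so large that $kB^{2/\nu}=o(r^{1+\vartheta})$. Start each program as early as possible after the preceding one, after position $2^{C_2k}$, and after position $\beta^{-1}(r^{1+\vartheta})$. The $r$th program then ends by position $\beta^{-1}(r^{1+\vartheta})+2^{O(r)}$. By lemma 5, it runs accurately with probability tending to 1 as $r$ grows.

End each program with a long block whose argument holds the answer, and take $F=\{+1\}$. If the preceding blocks are accurate, the last symbol is correct with probability at least

$$\tfrac12\big(1+\Phi(\tfrac14)-\eta\big)\ge\tfrac34+\tfrac\varepsilon2-\tfrac\eta2.$$

Since $\frac34+\frac\varepsilon2>\frac12+\varepsilon$, every program with $r\ge r_0$ has reliability $\varepsilon$, for a suitable $r_0$. Let $T(n)$ be the end of the program with $r=\max(r_0,\lceil\log_2n\rceil)$.

In case 2, use the letter indicators as features and one program for each $n$. Its precision is $k=\lceil\log_2n\rceil+k_0$, with $k_0$ a large constant. For every position and letter, a long block with argument $\mu P-\mu/2$, followed by restoration, holds the corresponding input bit. The program then evaluates the circuit and ends as before.

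Now $B=n^{O(1)}$. For large $\nu$ we have $kB^{2/\nu}=o(n^\vartheta)$. Placing each program as early as lemma 5 permits gives the stated time bound. ∎

**Proof of Theorem 1.** We have $\beta^{-1}(y)\le e^y+O(1)$. Since regular languages have circuits of linear size, theorem 4 gives the bounds $n^{O((\log n)^\vartheta)}$ and $\exp(O(n^\vartheta))$. If $\beta(t)\ge(\log t)^{1+\vartheta}$ for large $t$, then $\beta^{-1}(r^{1+\vartheta})\le e^r+O(1)$, and the first bound of theorem 4 is polynomial. If $L$ does not belong to ZG, corollary 1 gives $(\log T(n))^a\ge n^{\Omega(1)}$, which is the claimed lower bound. ∎

## 4 Conclusions

An exact copy of the input and a growing memory do not by themselves make a neural net of fixed size tolerant of noise at moderate cost. For the transformers considered here, with scales from $\log t$ to any power of $\log t$, the regular languages with a blank fall into two classes. Those in ZG can be recognized with an almost polynomial chain of thought. All others need length $\exp(n^{\Omega(1)})$. The reason differs from the forgetting found by Maass and Sontag. What the higher layers compute about a short piece of the input stays in memory, but attention returns it mixed with the noise of too many other positions.

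The lower bounds are asymptotic, and for weak noise they may take effect only on very long inputs. We have not classified the regular languages without a blank, although theorem 2 applies to them. We have not decided whether polynomial time suffices for ZG at the scale $\beta(t)=\log t$ itself. Our proof of theorem 2 also relies on stored states, and does not cover a net that recomputes all its states with fresh noise at every step.
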